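# EXACT ASYMPTOTICS FOR MOMENTS AND TAIL PROBABILITIES OF THE $L_2$ ERROR OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be a kernel estimate of a bounded density $f$ on $\mathbb R^d$, with kernel in $L_1\cap L_2$ and bandwidth $h\to0$, $nh^d\to\infty$. Suppose that the bias is $O((nh^d)^{-1/2})$ in the $L_2$ and supremum norms. We evaluate $E\|f_n-f\|^{2r}$ with *relative error tending to zero*, for orders $r=o(n^{1/2})$ up to a specified multiple of $h^{-d}$. Both tails of $n\|f_n-f\|^2$ are evaluated with the same accuracy, for deviations from the mean that are below a specified multiple of $h^{-d}$ and are $o((nh^{-d})^{1/3})$. The last restriction is necessary for the formula to hold uniformly. It admits deviations of the order of the mean exactly when $nh^{2d}\to\infty$. On the line, for smooth $f$, a kernel of matching order and a bandwidth of optimal order, the formulas reduce to explicit integrals.

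*Key Phrases:* Integrated squared error; Moments of growing order; Sharp large deviations.

## 1. Introduction.

Let $f_n$ be a kernel estimate of a density $f$, and let $\|\cdot\|$ be the $L_2$-norm. For densities of smoothness $s$ on the line, suitable kernels, and bandwidth $h$ of order $n^{-1/(2s+1)}$, Cheng and Serfling (1979) proved that
$$E\|f_n-f\|^{2r}=O(n^{-2sr/(2s+1)})$$
for each fixed positive integer $r$. They deduced almost sure rates, and also the bound
$$P(n^{1/2}\|f_n-f\|^2>a_n)=O(a_n),\qquad a_n\asymp n^{-p},\quad p<\frac{s-1/2}{2s+1},\tag{B}$$
which they needed for the estimation of functionals such as $\int f^2$.

Much more is now known. Bickel and Rosenblatt (1973) and Hall (1984) proved central limit theorems. Giné and Mason (2004) proved a law of the iterated logarithm, using moderate deviation estimates on the logarithmic scale. The inequalities of Giné, Latała and Zinn (2000), Bousquet (2002) and Goldenshluger and Lepski (2011) give exponential upper bounds for the tails, and hence upper bounds for all moments. These results do not determine an exponentially small tail probability, or a moment of comparably high order, even to within a constant factor.

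Here we determine both to within a factor $1+o(1)$. For example, let $f$ have three square integrable derivatives, let $K$ be a bounded symmetric density with finite third absolute moment, and let $h=c_0n^{-1/5}$. For every $a$ exceeding the limit of $n^{4/5}E\|f_n-f\|^2$, we find explicit constants such that
$$P(n^{4/5}\|f_n-f\|^2>a)\sim C(a)\,n^{-1/10}\exp\{-I(a)n^{1/5}\}.$$
Theorem 1 treats the moments. Theorem 2 treats both tails and gives a necessary and sufficient condition for the uniform validity of the tail formula. Theorem 3 gives the closed forms.

The closest work on fine tail asymptotics that we know of is by Bercu, Gamboa and Lavielle (2000) for Gaussian quadratic forms, Mirakhmedov (2020) for multinomial statistics, and Zaitsev (2018) for moderate deviations of the $L_1$ error. Dümbgen and Fatalov (2002) also study exact deviation asymptotics for density estimators. We know that paper only through its description in Goldenshluger and Lepski (2011), and have not been able to compare its statements with ours.

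The usual route to such results, that of Bahadur and Ranga Rao (1960) and Chaganty and Sethuraman (1993), starts from the Laplace transform. Here that transform is dominated by samples that cluster in a single window, a phenomenon studied for geometric graphs by Chatterjee and Harel (2020). Our main step, Lemma 4, evaluates a *truncated* transform in the complex plane. We match its Taylor coefficients with those of a separately truncated Gaussian integral and then continue analytically.

Throughout, $X,X_1,X_2,\dots$ are independent with density $f$ and law $F$ on $\mathbb R^d$, and
$$f_n=n^{-1}\sum_{i=1}^nK_h(\cdot-X_i),\qquad K_h=h^{-d}K(\cdot/h),\qquad h=h_n.$$
We assume
$$\|f\|_\infty<\infty,\quad K\in L_1\cap L_2,\quad \textstyle\int K=1,\quad h\to0,\quad nh^d\to\infty,\tag{1}$$
$$\|Ef_n-f\|+\|Ef_n-f\|_\infty=O((nh^d)^{-1/2}).\tag{2}$$
Theorems 1 and 2 also hold for $\|f_n-Ef_n\|$ under (1) alone, with $b=0$ in what follows.

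## 2. Moments and tails of $\|f_n-f\|$.

Put
$$N=\|K_h\|^2=\|K\|^2h^{-d},\qquad \eta(x)=K_h(\cdot-x)-Ef_n,\qquad b=n^{1/2}(Ef_n-f),$$
$$J=n\|f_n-f\|^2=\Big\|b+n^{-1/2}\sum_i\eta(X_i)\Big\|^2,\qquad T=J-EJ.$$
Let $\hat K(t)=\int e^{-it\cdot u}K(u)\,du$ and $W(u)=\int K(v)K(v+u)\,dv$. Then $W$ is even, bounded and integrable, and $\hat W=|\hat K|^2$. Uniformly in $x$ and $y$,
$$\langle\eta(x),\eta(y)\rangle=W_h(x-y)+O(1),\qquad \|\eta(x)\|^2=N+O(1).\tag{3}$$
The operators
$$A=E\{K_h(\cdot-X)\otimes K_h(\cdot-X)\},\qquad B=E\{\eta(X)\otimes\eta(X)\}=A-Ef_n\otimes Ef_n$$
satisfy $0\le B\le A\le\omega I$, where $\omega=\|f\|_\infty\|\hat K\|_\infty^2$. Let $(e_j)$ be an orthonormal eigenbasis of $B$, with eigenvalues $\lambda_j$.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex functions. On the half-plane $\Pi=\{\operatorname{Re}z<1/(2\omega)\}$ define
$$\Gamma_n(z)=-\tfrac12\sum_j\log(1-2z\lambda_j)+z\langle b,(I-2zB)^{-1}b\rangle,$$
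$$\kappa_n(z)=\frac1{6\sqrt n}\int(m_z^3+3m_zv_z)\,dF,$$
where
$$m_z(x)=2z\langle b,(I-2zB)^{-1}\eta(x)\rangle,\qquad v_z(x)=2z\langle\eta(x),(I-2zB)^{-1}\eta(x)\rangle.$$
Thus $\Gamma_n$ would be the cumulant generating function of $J$ if the $\eta(X_i)$ were Gaussian, and $\kappa_n$ is a skewness correction, which vanishes when $b=0$. We have $\Gamma_n'(0)=EJ$, and we write $\bar\Gamma_n(z)=\Gamma_n(z)-zEJ$.

Let $V=f(X)|\hat K(S)|^2$, where $S$ is independent of $X$ and has density proportional to $|\hat K|^2$. The letters $C,c$ denote positive constants not depending on $n$, which is taken large. Part (i) of our first lemma is a limit theorem of the type of Kac, Murdock and Szegő (1953). The commutator argument in (ii) follows an idea of Sjöstrand (1995).

**LEMMA 1.** *(i) For continuous $\varphi$ on $[0,\omega]$, $N^{-1}\sum_j\lambda_j\varphi(\lambda_j)\to E\varphi(V)$.*

*(ii) For $z$ in a compact subset of $\Pi$,*
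$$\|m_z\|_\infty\le C|z|\sqrt N,\qquad \|v_z-2zN\|_\infty\le C(|z|+|z|^2N).$$

PROOF. (i) We have $\operatorname{tr}A=N$. For $k\ge2$, with $u_0=u_k=0$,
$$h^d\operatorname{tr}A^k=\int\prod_{i=1}^kW(u_i-u_{i-1})\,\Phi_k(hu)\,du_1\cdots du_{k-1},\qquad \Phi_k(u)=\int\prod_{i=0}^{k-1}f(x+u_i)\,dx.\tag{4}$$
Since $\Phi_k$ is bounded and continuous, (4) tends to $\int f^k\cdot(2\pi)^{-d}\int\hat W^k=\|K\|^2EV^{k-1}$. Also $\operatorname{tr}A^k-\operatorname{tr}B^k=O(1)$. Polynomial approximation gives (i).

(ii) The bound on $v_z$ follows from (3) and $\|(I-2zB)^{-1}-I\|\le C|z|$.

For $m_z$, put $u=(I-2zB)^{-1}b$ and $\psi(x)=\langle u,K_h(\cdot-x)\rangle$. Since $|\langle u,Ef_n\rangle|\le C\sqrt N$, it suffices to prove $\|\psi\|_\infty\le C\sqrt N$. Let $M\psi=W_h*(f\psi)$. The equation for $u$ and (2) give
$$(I-2zM)\psi=\psi_0,\qquad \|\psi_0\|_\infty\le C\sqrt N.$$
The operators $A$ and $M$ are the products, in opposite orders, of the same two uniformly bounded operators. Hence $(I-2zM)^{-1}$ is uniformly bounded on $L_2$.

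Set $\chi_y(x)=e^{-|x-y|/(Lh)}$ and $\Lambda=\sup_yh^{-d/2}\|\chi_y\psi\|<\infty$. From
$$|\chi_{y-hw}-\chi_y|\le(1\wedge|w|/L)(\chi_{y-hw}+\chi_y)$$
we obtain
$$h^{-d/2}\|\chi_yM\psi-M(\chi_y\psi)\|\le2\|f\|_\infty\Lambda\int|W(w)|(1\wedge|w|/L)\,dw.$$
Apply the bound on the inverse to $\chi_y\psi$. For a large fixed $L$ this gives $\Lambda\le C\sqrt N+\Lambda/2$. Finally, for any $L'$,
$$\|M\psi\|_\infty\le C_{L'}\Lambda+\|f\|_\infty\|\psi\|_\infty\int_{|w|>L'}|W|.$$
As $\psi$ is bounded, a large fixed $L'$ gives the assertion. □

It follows that, uniformly for $z$ and real $\theta$ in a compact subset of $\Pi$,
$$\Gamma_n^{(k)}(z)=O(N)\ \ (k\ge0),\qquad \bar\Gamma_n(z)=O(N|z|^2),\qquad \Gamma_n'(\theta)\asymp\Gamma_n''(\theta)\asymp N.\tag{5}$$
The next lemma specializes two published inequalities.

**LEMMA 2.** *(i) For a suitable constant $C_0$, the random variable $R\ge0$ defined by*
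$$|T|=C_0(\sqrt{NR}+R+NR^2/n)$$
*satisfies $P(R>s)\le Ce^{-s}$ for all $s>0$.*

*(ii) For all $s>0$,*
$$P\Big(\sqrt J>C\sqrt N+\{2s(\omega+4N/\sqrt n)\}^{1/2}+s\sqrt{N/n}\Big)\le e^{-s}.$$

PROOF. (i) Let $k$ be bounded and symmetric, with $Ek(x,X)=0$ for all $x$. By Giné, Latała and Zinn (2000), outside an event of probability $Ce^{-s}$,
$$\Big|\sum_{i\ne j}k(X_i,X_j)\Big|\le C\Big\{n\|k\|_{L_2(F\times F)}s^{1/2}+n\|k\|_{\rm op}s+\big(n\sup_xEk(x,X)^2\big)^{1/2}s^{3/2}+\|k\|_\infty s^2\Big\},$$
where $\|k\|_{\rm op}$ is the operator norm on $L_2(F)$. For $k(x,y)=n^{-1}\langle\eta(x),\eta(y)\rangle$ the four coefficients are $O(\sqrt N)$, $O(1)$, $O(\sqrt{N/n})$ and $O(N/n)$. The third term is absorbed because $\sqrt{N/n}\,s^{3/2}\le s+Ns^2/n$.

The centered diagonal part of $J$ is $O(1)$ by (3). The linear part $2n^{-1/2}\sum\langle b,\eta(X_i)\rangle$ is controlled by Hoeffding's inequality, since $|\langle b,\eta(x)\rangle|\le C\sqrt N$.

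(ii) Let $U$ be the norm of a sum of independent, identically distributed, centered vectors of norm at most $e$. Suppose the sum has covariance at most $\omega I$. Bousquet (2002) gives
$$P\big(U>EU+\{2s(\omega+2eEU)\}^{1/2}+es/3\big)\le \exp(-s).$$
Take $U=\|n^{-1/2}\sum\eta(X_i)\|$ and $e=2\sqrt{N/n}$, and use $EU\le\sqrt N$. □

We now fix the scales. For $N^{-1/2}\le\tau\le1$ put
$$\xi=N\tau^2,\qquad \delta=N\tau/n,\qquad \varepsilon=\xi\delta=N^2\tau^3/n,\qquad \ell=\xi/\sqrt\varepsilon,$$
$$Z(z)=E\{e^{zT};\,R\le\ell\}.$$
Note that $\xi\ge1$, $\delta\le\varepsilon$, $n\tau\delta^2=\varepsilon$ and $\delta\ell=\sqrt\varepsilon$.

Fix $D\ge1$ and $0<\theta_0<1/(2\omega)$, and choose $0<\alpha<1/2$ with $\theta_1=\theta_0+2\alpha<1/(2\omega)$. Let
$$\Omega_0=\{|z|\le D\tau,\ \operatorname{Re}z\le\theta_0\},$$
and let $\Omega_j$, $j=1,2$, be its open $j\alpha\tau$-neighborhood. Since $\int m_z\,dF=0$, Lemma 1(ii) gives
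$$|\kappa_n|\le C\xi^{3/2}n^{-1/2}\le C(\varepsilon\xi)^{1/2}\quad\text{on }\Omega_2.\tag{6}$$
In Lemmas 3 and 4 we assume $\varepsilon\le\varepsilon_0$, a sufficiently small constant. All constants may depend on $D$ and $\theta_0$, but not on $\tau$. Lemma 3 starts from the Gaussian linearization of a square, known as the Hubbard–Stratonovich transformation.

**LEMMA 3.** *There exist a random analytic function $H$ on $\Pi$ and a random variable $R'\ge0$, with $P(R'>s)\le e^{-s}$, such that:*

*(i) the Taylor coefficients $H_k$ of $H$ at $0$ satisfy $EH_k=ET^k/k!$ for all $k$;*

*(ii) if $z\in\Omega_1$ and $|z|R'\le2D\tau\ell$, then*
$$\big|H(z)e^{-\bar\Gamma_n(z)-\kappa_n(z)}-1\big|\le\exp\{C\varepsilon^{1/4}(1+R')\}-1.$$

PROOF. Let $\gamma=(\gamma_j)$ be independent standard normal variables. For $z=\zeta^2/2\in\Pi$ put
$$\phi(x)=n^{-1/2}\Big\{m_z(x)+\zeta\sum_j(1-2z\lambda_j)^{-1/2}\gamma_j\langle e_j,\eta(x)\rangle\Big\},$$
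$$\Psi(\zeta)=\Big(\int e^\phi\,dF\Big)^n\exp\Big(-\frac n2\int\phi^2\,dF\Big),\qquad H(z)=\tfrac12e^{\bar\Gamma_n(z)}\{\Psi(\zeta)+\Psi(-\zeta)\}.$$
Almost surely $\sum\lambda_j\gamma_j^2<\infty$, and $G=\sum\gamma_j\langle e_j,\eta\rangle$ has all exponential moments under $F$. We restrict to such $\gamma$; they form a set invariant under square summable shifts. Then $\int\phi\,dF=0$, and $\phi-\zeta n^{-1/2}G$ is a bounded function depending analytically on $\zeta$. Thus $\Psi$ is analytic in $\zeta$, and $H$ is analytic in $z$.

(i) Let $0<z<1/(2\omega)$, and let the $g_j$ be independent $N(0,2z)$. Write $\langle g,u\rangle=\sum g_j\langle e_j,u\rangle$. Since $e^{z\|u\|^2}=Ee^{\langle g,u\rangle}$,
$$Ee^{zJ}=E\Big\{e^{\langle g,b\rangle}\Big(\int e^{\langle g,\eta\rangle/\sqrt n}\,dF\Big)^n\Big\}.$$
The weight $\exp(\langle g,b\rangle+\frac12\sum\lambda_jg_j^2)$ has mean $e^{\Gamma_n(z)}$. Under the normalized weight, the $g_j$ are independent normal variables with variances $c_j=2z/(1-2z\lambda_j)$ and means $c_j\langle b,e_j\rangle$. Therefore $Ee^{zT}=EH(z)$.

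By Jensen's inequality, $|\Psi|\le\int e^{n|\phi|}dF\int e^{n|\phi|^2/2}dF$. For fixed $n$, it follows that $E|\Psi|$ is bounded on a sufficiently small complex disc about $0$. Cauchy's formula and Fubini's theorem give (i).

(ii) Write $z'=zN/n$, denote the norm of $L_2(F)$ by $\|\cdot\|_F$, and put
$$p=e^{\phi-z'}-1,\quad q=p-\phi,\quad Y=\int p\,dF,\quad \Theta=n\int(q-\tfrac12\phi^2+z')\,dF.$$
When $|Y|\le1/2$,
$$\Psi=\exp\{\Theta+n(\log(1+Y)-Y)\}.\tag{7}$$

We first bound these quantities for typical $\gamma$. Let $z\in\Omega_2$. The variable $\phi(x)$ is complex Gaussian, with $E|\phi(x)|^2\le C\delta$. Write $E\phi=\mu$ and $E(\phi-\mu)^2=v_z/n=2z'+2\nu$. Lemma 1(ii) gives $|\mu|^2+|\nu|\le C\tau\delta$. Hence
$$E\Theta=n\int(e^{\mu+\nu}-1-\mu-\tfrac12\mu^2-\nu)\,dF=n\int(\mu\nu+\tfrac16\mu^3)\,dF+O(n\tau^2\delta^2)=\kappa_n(z)+O(\varepsilon),$$
where we used $\int\mu\,dF=0$. Similarly,
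$$|EY|\le C\tau\delta,\qquad E\|p\|_F^2\le C\delta,\qquad E\|q\|_F^2\le C\delta^2.$$

A shift of $\gamma$ by a sequence $w$ of Euclidean norm $|w|$ adds to $\phi$ a function $u$ with
$$\int u\,dF=0,\qquad \|u\|_F\le C(\tau/n)^{1/2}|w|,\qquad \|u\|_\infty\le C(|z|N/n)^{1/2}|w|\le C\sqrt\delta\,|w|.\tag{8}$$
The derivatives of $\Theta$ and $Y$ in this direction are $n\int qu\,dF$ and $\int pu\,dF$. The Gaussian Poincaré inequality therefore gives $E|\Theta-E\Theta|^2\le C\varepsilon$ and $nE|Y-EY|^2\le C\tau\delta$. Consequently
$$\Xi(\zeta)=\varepsilon^{-1}\big(|\Theta-\kappa_n|^2+n|Y|^2\big)+\delta^{-1}\|p\|_F^2+\delta^{-2}\|q\|_F^2$$
has $E\Xi\le C$.

The function $\Xi$ is subharmonic in $\zeta$. Averaging over discs of radius $c\sqrt\tau$ shows that its supremum over $\{\zeta:\zeta^2/2\in\Omega_1\}$ has expectation at most a constant $C_1$. The set $\mathcal A$ of $\gamma$ for which this supremum is at most $2C_1$ has probability at least $1/2$. Put
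$$\rho=\inf\{|w|:\gamma-w\in\mathcal A\},\qquad R'=\rho^2/2.$$
The Gaussian isoperimetric inequality (Borell (1975)) gives $P(\rho>s)\le e^{-s^2/2}$.

Now write $\gamma=\gamma^0+w$, with $\gamma^0\in\mathcal A$ and $|w|$ arbitrarily close to $\rho$. The condition $|z|R'\le2D\tau\ell$ and (8) give $\|u\|_\infty\le C\varepsilon^{1/4}$. With $p,q$ evaluated at $\gamma^0$,
$$\Theta(\gamma)-\Theta(\gamma^0)=n\int\{qu+p(e^u-1-u)+(e^u-1-u-\tfrac12u^2)\}\,dF.$$
By the Cauchy–Schwarz inequality and (8), the three terms are $O(\sqrt\varepsilon\,\rho)$, $O(\sqrt\varepsilon\,\rho^2)$ and $O(\varepsilon^{1/4}\rho^2)$. Also,
$$|Y(\gamma)-Y(\gamma^0)|=\Big|\int\{p(e^u-1)+e^u-1-u\}\,dF\Big|\le C\varepsilon^{1/4}\|u\|_F.$$
Thus $|Y(\gamma)|\le C\sqrt\varepsilon\le1/2$ and $n|Y(\gamma)|^2\le C\sqrt\varepsilon(1+\rho^2)$. By (7),
$$\Psi(\pm\zeta)=\exp\{\kappa_n(z)+O(\varepsilon^{1/4}(1+R'))\},$$
which proves (ii). □

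**LEMMA 4.** *For $z\in\Omega_0$,*
$$\big|Z(z)e^{-\bar\Gamma_n(z)-\kappa_n(z)}-1\big|\le C\varepsilon^{1/4}.\tag{9}$$

PROOF. By Lemma 3(ii), the analytic function $\tilde Z(z)=E\{H(z);R'\le\ell\}$ satisfies (9) throughout $\Omega_1$. By (5) and (6), $|\bar\Gamma_n+\kappa_n|\le C\xi$ there. Since $\ell=\xi/\sqrt\varepsilon$, it suffices to prove
$$|Z-\tilde Z|\le e^{C\xi-c\ell}\tag{10}$$
on $\Omega_0$.

We first prove (10) near the origin. Choose a small constant $r_0<\alpha$. If $|z|\le r_0\tau$ and $|z|R\le\tau\ell$, then
$$|zT|\le C_0(r_0\sqrt{\xi R}+r_0R+\sqrt\varepsilon R)\le\xi+R/2.$$
Under the same conditions with $R'$ in place of $R$, Lemma 3 gives $|H(z)|\le e^{C\xi+R'/2}$.

On $\{R'>\ell\}$, apply Cauchy's estimate on the circle of random radius $r_0\tau\ell/R'$. For $k\le\ell/4$,
$$(r_0\tau)^k|H_k|\le e^{C\xi+R'/2}(R'/\ell)^k\le e^{C\xi+3R'/4}.$$
Hence $(r_0\tau)^kE\{|H_k|;R'>\ell\}\le e^{C\xi-\ell/4}$. The same argument applies to $e^{zT}$ and $R$. By Lemma 3(i), the Taylor coefficients $d_k$ of $Z-\tilde Z$ therefore satisfy
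$$(r_0\tau)^k|d_k|\le e^{C\xi-\ell/4},\qquad k\le\ell/4.$$
For every $k$ the left side is at most $e^{C\xi}$, because $Z$ and $\tilde Z$ obey that bound on $|z|\le r_0\tau$. Summing the series proves (10) for $|z|\le r_0\tau/2$.

Next we show that $|Z|\le e^{C\xi}$ on all of $\Omega_1$. If $\tau\le\tau_0$, a small constant, then $|zT|\le C\xi+R/2$ on $\{R\le\ell\}$, and the claim follows.

If $\tau>\tau_0$, then $\xi\asymp N$ and $N/\sqrt n+N\ell/n\le C\sqrt\varepsilon$. Moreover $J\le C\ell$ on $\{R\le\ell\}$. Lemma 2(ii) gives
$$P\big(\sqrt J>C\sqrt N+(\sqrt{2\omega}+C\varepsilon^{1/4})\sqrt s,\ R\le\ell\big)\le e^{-s}$$
for all $s>0$, the event being empty once $s$ exceeds a fixed multiple of $\ell$. Since $2\omega\theta_1<1$, for small $\varepsilon_0$ we obtain
$$|Z(z)|\le e^{CN}E\{e^{\theta_1J};R\le\ell\}\le e^{C\xi}.$$

Thus $|Z-\tilde Z|\le e^{C\xi}$ on $\Omega_1$. Every point of $\Omega_0$ is joined to $0$ by a segment of length at most $D\tau$ whose $\alpha\tau$-neighborhood lies in $\Omega_1$. A bounded number of applications of Hadamard's three-circle theorem along this segment extends (10) to $\Omega_0$, with a smaller $c$. □

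For real $\theta\in\Pi$ write
$$a=\Gamma_n'(\theta),\qquad \sigma^2=\Gamma_n''(\theta).$$
Call a sequence $\theta=\theta_n$ *admissible* if it stays in a compact subset of $(-\infty,1/(2\omega))$. The Remark below gives sufficient conditions in terms of $a$ and $r$.

**LEMMA 5.** *Let $\theta$ be admissible, with $|\theta|^3N^2/n\to0$. Take $\tau=\min\{1,\max(|\theta|,N^{-1/2})\}$ and*
$$dP_\theta=Z(\theta)^{-1}e^{\theta T}1\{R\le\ell\}\,dP.$$
*Then $\ell/\xi\to\infty$, $Z(\theta)\sim e^{\bar\Gamma_n(\theta)+\kappa_n(\theta)}$, and $U=(J-a)/\sigma$ is asymptotically standard normal under $P_\theta$. For each fixed $L$, its characteristic function $\chi$ satisfies $|\chi(t)|\le C_Le^{-c_Lt^2}$ for $|t|\le L\tau\sigma$ and large $n$.*

PROOF. Here $\varepsilon\to0$, so Lemma 4 applies for every fixed $D$ and $\theta_0$. It gives $Z=\exp(\bar\Gamma_n+k_n)$, with $k_n=\kappa_n+o(1)=o(\sqrt\xi)$ by (6). Cauchy's estimate on a slightly larger domain gives $k_n'=o(\sqrt N)$. Therefore, uniformly for $|t|\le L\tau\sigma$,
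$$\chi(t)=\exp\{\Gamma_n(\theta+it/\sigma)-\Gamma_n(\theta)-ita/\sigma\}\,\exp\{o(1)|t|\}.$$
By (5), the first factor tends to $e^{-t^2/2}$ for fixed $t$.

On a vertical line in $\Pi$, the real part of $z/(1-2z\lambda_j)$ is maximal on the real axis. Hence the modulus of the first factor is at most
$$\prod_j\Big(1+\frac{4t^2\lambda_j^2}{\sigma^2(1-2\theta\lambda_j)^2}\Big)^{-1/4}\le e^{-c_Lt^2},$$
since $|t|/\sigma\le L$ and $\sum\lambda_j^2\asymp N$. As $\tau\sigma\ge c$ and $L$ is arbitrary, the lemma follows. □

We can now evaluate the moments.

**THEOREM 1.** *Assume (1) and (2). Let $0<r=r_n=o(n^{1/2})$, and suppose that $\theta\Gamma_n'(\theta)=r$ has an admissible solution $\theta$. Then*
$$E\|f_n-f\|^{2r}\sim\Big(\frac an\Big)^r\,\frac{\exp\{\Gamma_n(\theta)+\kappa_n(\theta)-r\}}{(1+\theta\sigma^2/a)^{1/2}}.\tag{11}$$

PROOF. By (5), $r\asymp\theta N$. Hence $\theta^3N^2/n\le Cr^2/n\to0$, and Lemma 5 applies. We have
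$$E\{J^r;R\le\ell\}=Z(\theta)e^{\theta EJ-r}a^r\,E_\theta\exp\{r[\log(1+\sigma U/a)-\sigma U/a]\}.$$
The last integrand is at most $1$. Also $\sigma/a\to0$ and $r\sigma^2/a^2=\theta\sigma^2/a=O(1)$. The last expectation is therefore $(1+\theta\sigma^2/a)^{-1/2}+o(1)$. This gives $n^r$ times the right side of (11), a quantity which is at least $(EJ)^re^{-C\xi}$.

On $\{R>\ell\}$, the definition of $R$ gives
$$r\log(J/EJ)\le Cr\big(\sqrt{R/N}+R/\sqrt n\big)\le C\sqrt{\xi R}+o(R)\le R/2.$$
Thus $E\{J^r;R>\ell\}\le C(EJ)^re^{-\ell/2}$, which is negligible. □

For the tails, put
$$Q(y)=(2\pi)^{-1/2}\int_0^\infty e^{-yu-u^2/2}\,du,$$
so that $Q(y)\sim(y\sqrt{2\pi})^{-1}$ as $y\to\infty$. Let $\pi_n(\theta)$ denote $P(J>a)$ if $\theta\ge0$, and $P(J<a)$ if $\theta<0$.

**THEOREM 2.** *Assume (1) and (2), and let $\theta_n^*$ be admissible. The relation*
$$\pi_n(\theta)\sim Q(|\theta|\sigma)\exp\{\Gamma_n(\theta)-\theta a+\kappa_n(\theta)\}\tag{12}$$
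*holds uniformly for $\theta$ between $0$ and $\theta_n^*$ if and only if*
$$|\theta_n^*|^3/(nh^{2d})\to0.\tag{13}$$

PROOF. We treat the upper tail. For the lower tail, reflect $U$ and $T$ in the argument.

*Sufficiency.* It is enough to consider an arbitrary sequence $\theta\ge0$ satisfying the conditions of Lemma 5. With $y=\theta\sigma$,
$$P(J>a,\,R\le\ell)=Z(\theta)e^{-\theta(a-EJ)}E_\theta\{e^{-yU};U>0\}.$$
The right side of (12) is at least $e^{-C\xi}$, so $P(R>\ell)$ is negligible. It remains to show that the last expectation is asymptotic to $Q(y)$. Passing to subsequences, we may assume that $y$ is bounded or tends to infinity. In the first case, asymptotic normality suffices.

In the second case, let $g$ be continuous and integrable, with $\hat g$ of compact support. Then
$$yE_\theta g(yU-s)=\frac1{2\pi}\int\hat g(t/y)e^{-its/y}\chi(t)\,dt.$$
By Lemma 5 this is bounded uniformly in $s$, and for fixed $s$ it tends to $(2\pi)^{-1/2}\int g$. As in the usual proof of the local limit theorem (Breiman (1968), Chapter 10), the measures $yP_\theta(yU\in\cdot)$ therefore converge vaguely to $(2\pi)^{-1/2}$ times Lebesgue measure, and they have uniformly bounded mass on unit intervals. Integrating $e^{-u}1\{u>0\}$ proves (12).

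*Necessity.* Suppose that (12) holds uniformly, but that $(\theta_n^*)^3N^2/n\ge c$ along a subsequence. Take $\tau=(\varepsilon n/N^2)^{1/3}$, with $\varepsilon$ a small *fixed* constant. Then $\xi=(\varepsilon^2n^2/N)^{1/3}\to\infty$.

We choose $\varepsilon$ so small that $2\tau\le\min\{\theta_n^*,1,1/(4\omega)\}$, and that on $|z|\le2\tau$ the error in (9) is at most $1/2$ and $|\Gamma_n''|\ge cN$. By (6), the functions
$$g_n(w)=\Big[\log\big(Ze^{-\bar\Gamma_n-\kappa_n}\big)-\frac{(\kappa_n')^2}{2\Gamma_n''}\Big](\tau w)$$
are analytic and uniformly bounded on $|w|<3/2$.

Fix $w\in[1/2,1]$ and put $\theta=\tau w$. Then
$$Z(\theta)=\theta\int e^{\theta t}P(T>t,\,R\le\ell)\,dt.$$
The probability is at most $Z(\vartheta)e^{-\vartheta t}$ for $\vartheta=\theta/2$ and for $\vartheta=3\theta/2$. By (5), (6) and (9), the range outside $[\bar\Gamma_n'(\theta/2),\bar\Gamma_n'(3\theta/2)]$ therefore contributes $O(e^{\bar\Gamma_n(\theta)-c\xi})$. Inside that range, the restriction $R\le\ell$ is negligible if $\varepsilon$ is small enough. Substituting $t=\bar\Gamma_n'(\vartheta)$ and using (12), we find
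$$Z(\theta)\sim\int_{\theta/2}^{3\theta/2}\frac\theta\vartheta\Big(\frac{\Gamma_n''(\vartheta)}{2\pi}\Big)^{1/2}e^{\bar\Gamma_n(\vartheta)+(\theta-\vartheta)\bar\Gamma_n'(\vartheta)+\kappa_n(\vartheta)}\,d\vartheta.$$
Put $\vartheta=\theta+u/\sigma$. After subtracting $\bar\Gamma_n(\theta)+\kappa_n(\theta)$, the exponent is $-u^2/2+u\kappa_n'(\theta)/\sigma+o(1)$ for fixed $u$, and it is at most $C|u|-cu^2$ throughout. Dominated convergence gives $g_n(w)\to0$. By Vitali's theorem, $g_n'''(0)\to0$.

We now compute this derivative directly. Put $l_i=\langle b,\eta(X_i)\rangle$ and $k_{ij}=\langle\eta(X_i),\eta(X_j)\rangle$, so that
$$T=\frac2n\sum_{i<j}k_{ij}+\frac2{\sqrt n}\sum_i\Big(l_i+\frac{k_{ii}-Ek_{ii}}{2\sqrt n}\Big).$$
In the expansion of $T^3$, a term in which some index occurs in only one factor has mean zero. Using (3), $|l_i|\le C\sqrt N$ and $N=o(n)$, we get
$$ET^3=8\operatorname{tr}B^3+24\|Bb\|^2+n^{-1/2}E(8l_1^3+24l_1k_{12}^2)+\frac4nEk_{12}^3+o(1).$$
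The first two terms sum to $\Gamma_n'''(0)$. Expanding $m_z$ and $v_z$ shows that the third is $\kappa_n'''(0)+o(1)$, and that $\kappa_n'(0)=0$ and $\kappa_n''(0)=o(1)$.

The last two facts show that the quotient in $g_n$ contributes $o(1)$ to $g_n'''(0)$. By Lemma 2(i), truncation changes the first three moments of $\tau T$ by $O(e^{-\ell/2})$. Hence, by (3),
$$g_n'''(0)=\frac{4\tau^3}nEk_{12}^3+o(1)\longrightarrow\frac{4\varepsilon}{\|K\|^4}\int f^2\int W^3.$$
Now $\int W^3=(2\pi)^{-2d}(\hat W*\hat W*\hat W)(0)>0$, because $\hat W$ is nonnegative and continuous with $\hat W(0)=1$. This is a contradiction. □

**REMARK.** Put $t_*=E\{V/(\omega-V)\}\in(0,\infty]$. By Lemma 1(i), $(\Gamma_n'(\theta)-EJ)/N$ is the sum of $E\{2\theta V/(1-2\theta V)\}+o(1)$ and a bias term having the sign of $\theta$. Therefore Theorem 1 applies whenever
$$r=o(n^{1/2}),\qquad \limsup r/N<(1+t_*)/(2\omega).$$
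Likewise, (12) applies at the level $a=EJ+t$ whenever
$$-1<\liminf t/N\le\limsup t/N<t_*,\qquad |t|=o((nN)^{1/3}).$$
The last condition is (13), since $|\theta|\asymp|t|/N$.

If $d=1$, $f''$ is bounded and $\int u^2|K(u)|\,du<\infty$, then $t_*=\infty$. Indeed, $\omega-f(x)\hat W(t)\le C(|x-x_0|^2+|t-t_0|^2)$ near a maximizing point $(x_0,t_0)$.

For the classes in Theorem 1 of Cheng and Serfling (1979), with bounded kernel and $h\asymp n^{-1/(2s+1)}$, $s>1/2$, conditions (1) and (2) hold. The $L_2$ bias bound is their Lemma 2, and the uniform bound follows from Taylor's formula or the Lipschitz condition. Moreover $nh^2\to\infty$, so (13) is automatic. Thus (11) gives their moments exactly, for orders up to a multiple of $n^{1/(2s+1)}$. For even $s$ the multiple is arbitrary. □

With one more derivative, the operators can be eliminated from the formulas. Let $d=1$, let $s\ge2$ be even, and assume
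$$K\text{ is bounded and symmetric},\quad \int K=1,\quad \int u^jK=0\ \ (1\le j<s),\quad \int|u|^{s+1}|K|<\infty,\tag{14}$$
$$f\text{ belongs to the Sobolev space }H^{s+1}(\mathbb R),\qquad h=c_0n^{-1/(2s+1)}.\tag{15}$$
These imply (1) and (2). Define
$$\beta=\frac{c_0^{s+1/2}}{s!}\Big(\int u^sK\Big)f^{(s)},\qquad \Delta(z)=\int\frac{f}{1-2zf},$$
$$\Gamma(z)=-\frac1{4\pi}\iint\log\{1-2zf(x)\hat K(t)^2\}\,dx\,dt+z\int\frac{\beta^2}{1-2zf}-\frac{2z^2}{\Delta(z)}\Big(\int\frac{\beta f}{1-2zf}\Big)^2.$$
Note that $\operatorname{Re}\Delta>0$ on $\Pi$.

**LEMMA 6.** *Under (14) and (15), locally uniformly on $\Pi$,*
$$\Gamma_n=h^{-1}\Gamma-\tfrac12\log\Delta+o(1).$$
*Moreover, $\Gamma'$ is an increasing bijection from $(-\infty,1/(2\omega))$ onto $(0,\infty)$.*

PROOF. We first show that
$$D_n(z)=\log\det(I-2zA)-\frac1{2\pi h}\iint\log(1-2zf\hat W)\longrightarrow0.\tag{16}$$
In (4), $\nabla\Phi_k(0)=0$ because $\int f^{k-1}f'=0$, and the second derivatives of $\Phi_k$ are bounded by $C^k$. Hence
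$$\Big|\operatorname{tr}A^k-\frac1{2\pi h}\iint(f\hat W)^k\Big|\le C^kh.$$
This proves (16) near $0$. By Vitali's theorem it remains to bound $D_n'$ locally uniformly on $\Pi$.

With $M$ as in Lemma 1, put $\mathcal R=(I-2zM)^{-1}M$. Then
$$\operatorname{tr}\{A(I-2zA)^{-1}\}=N+2z\operatorname{tr}(M\mathcal R).$$
Let $\mathcal R_0$ have kernel $h^{-1}\rho_y((x-y)/h)$, where $\hat\rho_y=f(y)\hat W/(1-2zf(y)\hat W)$. Put $d_y=(f-f(y))\mathcal R_0(\cdot,y)$. Since $f$ is Lipschitz and $\hat W'\in L_2$, Plancherel's theorem gives $\|d_y\|\le C\sqrt h\,f(y)$.

The operator $(I-2zM)(\mathcal R_0-\mathcal R)$ has kernel $-2z(W_h*d_y)(x)$. So $\mathcal R-\mathcal R_0$ has Hilbert–Schmidt norm $O(h^{1/2})$, while $M$ has Hilbert–Schmidt norm $O(h^{-1/2})$. Consequently
$$\operatorname{tr}(M\mathcal R)=\iint W_h(x-y)f(x)\mathcal R_0(x,y)\,dx\,dy+O(1)=\frac1{2\pi h}\iint\frac{(f\hat W)^2}{1-2zf\hat W}+O(1).$$
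In the last step we replaced $f(x)$ by $f(y)$, at a cost of at most $\|W_h\|\int\|d_y\|\,dy=O(1)$. Thus $D_n'=O(1)$, and (16) follows.

Since $A$ converges strongly to multiplication by $f$,
$$\frac{\det(I-2zB)}{\det(I-2zA)}=1+2z\langle Ef_n,(I-2zA)^{-1}Ef_n\rangle\to\Delta(z)$$
locally uniformly.

For the bias term, let $B_\infty u=fu-\langle f,u\rangle f$, so that $Bu=K_h*B_\infty(K_h*u)$. The moments of $K$ of orders $1$ and $s+1$ vanish. Plancherel's theorem and dominated convergence therefore give $\|\sqrt h\,b-\beta\|=o(h)$, and $\|K_h*u-u\|=o(h)$ uniformly on compact subsets of $H^1$. The function
$$u_z=(I-2zB_\infty)^{-1}\beta=\frac1{1-2zf}\Big(\beta-\frac{2zf}{\Delta(z)}\int\frac{\beta f}{1-2zf}\Big)$$
depends continuously on $z$ in $H^1$. Hence $\|(B-B_\infty)u_z\|=o(h)$, and the resolvent identity gives
$$\langle b,(I-2zB)^{-1}b\rangle=h^{-1}\langle\beta,u_z\rangle+o(1).$$
This proves the expansion.

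For real $\theta$,
$$\Gamma'(\theta)=\|K\|^2E(1-2\theta V)^{-1}+\|(I-2\theta B_\infty)^{-1}\beta\|^2.$$
This is strictly increasing, and it is unbounded because $t_*=\infty$. Its limit at $-\infty$ is the squared norm of the projection of $\beta$ on $\ker B_\infty$. That kernel consists of the $L_2$ functions that are constant on $\{f>0\}$. Now $\beta=0$ almost everywhere on $\{f=0\}$, and $\int\beta=0$ if $\{f>0\}$ has finite measure. The projection is therefore zero. □

**THEOREM 3.** *Let $d=1$, let $s\ge2$ be even, and assume (14) and (15).*

*(i) Let $0<r=O(1/h)$, and let $\theta$ solve $\theta\Gamma'(\theta)=rh$. Then*
$$E\|f_n-f\|^{2r}\sim\Big(\frac{\Gamma'(\theta)}{nh}\Big)^r\frac{\exp\{\Gamma(\theta)/h-r\}}{\{\Delta(\theta)(1+\theta\Gamma''(\theta)/\Gamma'(\theta))\}^{1/2}}.$$

*(ii) Fix $u>\|K\|^2+\|\beta\|^2$, and let $\theta$ solve $\Gamma'(\theta)=u$. Then*
$$P(nh\|f_n-f\|^2>u)\sim\frac{h^{1/2}\exp\{-(\theta u-\Gamma(\theta))/h\}}{|\theta|\{2\pi\Gamma''(\theta)\Delta(\theta)\}^{1/2}}.$$
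*For fixed $0<u<\|K\|^2+\|\beta\|^2$, the same formula gives $P(nh\|f_n-f\|^2<u)$.*

PROOF. Here $N^3/n\to0$. Thus $r=o(\sqrt n)$, condition (13) holds, and $\kappa_n\to0$ locally uniformly by (6).

The saddle points in Theorems 1 and 2 minimize, respectively,
$$\Gamma_n(\vartheta)+r\log(r/\vartheta)-r\qquad\text{and}\qquad\Gamma_n(\vartheta)-\vartheta u/h.$$
The minimum values are the logarithms of $a^re^{\Gamma_n-r}$ and $e^{\Gamma_n-\vartheta a}$ at those saddle points.

By Lemma 6, which may be differentiated, each function has derivative $O(1)$ at $\theta$ and second derivative at least $c/h$ nearby. Its minimizer is therefore $\theta+O(h)$, and is admissible. Its minimum differs from its value at $\theta$ by $O(h)$. Substituting Lemma 6 in (11) and (12) completes the proof. □

We close by comparing these results with the earlier ones. Theorem 3(ii) evaluates the probability in (B) at the endpoint $p=(s-\frac12)/(2s+1)$, which (B) excludes. It also shows that $nh\|f_n-f\|^2\to\|K\|^2+\|\beta\|^2$ almost surely, although known concentration inequalities already suffice for that.

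Under (1) and (2) alone, Theorem 2 extends the central limit theorem to a statement with small relative error. At the level $a=EJ+y\,\Gamma_n''(0)^{1/2}$, with $0\le y=o(h^{-d/6})$, relations (5) and (6) reduce the right side of (12) to $(1+o(1))Q(y)e^{-y^2/2}$, the standard normal tail.

Our results do not cover unbounded densities, bias larger than (2) allows, or saddle points that approach $1/(2\omega)$ or $-\infty$.
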